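# Minimax Rates for Learning Bounded Low Rank Patches under Rician Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Non-local methods for magnitude MRI stack similar patches into a matrix and use its low rank to remove Rician noise. We determine how much can be learned from such a group. Suppose that $n$ nonnegative patches of $m$ pixels are drawn independently from an unknown distribution of rank at most $r$. The rank bound and the peak signal-to-noise ratio are fixed, the noise level $\sigma$ is known, and $r+1\le m\le n^{c_0}$ for a small constant $c_0$. We study three tasks: matching the Bayes denoiser, estimating the clean singular values, and estimating the clean subspace. For $r\ge1$, $r\ge2$ and $r\ge3$ respectively, their minimax squared errors per pixel have the same exact order. This order is $\sigma^2m^{-1/2}(\log n)^{-3/2}$ when $m\ge\log n$, and $\sigma^2(\log\log n/\log n)^2$ when $m$ is fixed. Below these ranks, the last two errors are polynomially small in $n$. Thus, from rank three on, learning the patch subspace takes exponentially many patches in the worst case, whereas polynomially many suffice under Gaussian noise.

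**Key Words:** Rician noise, low rank, weighted nuclear norm, minimax rate, moment matching.

## 1 Introduction

A pixel of intensity $x\ge0$ in a magnitude MR image is recorded as

$$y=\sqrt{(x+\eta_1)^2+\eta_2^2},\tag{1}$$

where $\eta_1,\eta_2\sim N(0,\sigma^2)$ are independent. This noise has been treated by variance stabilization [6], by convex variants of the likelihood [3, 8], and by unbiased risk estimation for the squared image [16].

Low rank methods add the premise that similar patches lie near a common subspace. Weighted nuclear norm minimization [10] estimates the singular values of the clean patch matrix and shrinks according to them. Lu et al. [15] combined this penalty with the Rician likelihood, studied the stationary points reached by their algorithm, and reported strong experimental results. Rank selection from noisy singular values is also standard in diffusion MRI [19]. All these methods expect a larger group of patches to reveal the clean structure more accurately. The value of additional patches is a basic question in non-local denoising [14].

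Under Gaussian noise the expectation is justified. Low rank denoising has a precise theory [5], the clean second moment matrix has an unbiased estimator, and for bounded signals in fixed dimension the Bayes denoiser can be learned at a nearly parametric rate [18]. One might expect the same under Rician noise, since a subspace has finitely many parameters and every polynomial in the squared intensities has an unbiased estimator.

We show that this fails, and we find the exact rate. Consider $n$ independent patches of $m$ pixels, with fixed rank bound $r$, bounded signal-to-noise ratio (SNR) and known $\sigma$. For $\log n\le m\le n^{c_0}$, the minimax errors per pixel, in units of $\sigma^2$, are as follows.

| Task | $r=1$ | $r=2$ | $r\ge3$ |
|---|---|---|---|
| Excess error over the Bayes denoiser | $m^{-1/2}(\log n)^{-3/2}$ | $m^{-1/2}(\log n)^{-3/2}$ | $m^{-1/2}(\log n)^{-3/2}$ |
| Singular values | $O(n^{-c})$ | $m^{-1/2}(\log n)^{-3/2}$ | $m^{-1/2}(\log n)^{-3/2}$ |
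| Subspace | $O(n^{-c})$ | $O(n^{-c})$ | $m^{-1/2}(\log n)^{-3/2}$ |

A simple spectral rule already achieves $m^{-1/2}$ with $n=m$ patches. In the logarithmic cases, all further patches therefore gain only a factor of order $(\log n)^{3/2}$. We also obtain the exact order for $m<\log n$. Finally, for fixed $m$ and $r\ge3$, the subspace rate remains slower than every power of $n$ when all pixels are confined to a bright interval $[b\sigma,10b\sigma]$, however large the fixed number $b$ is.

The closest earlier results concern nonsmooth functionals of Gaussian means. Lepski, Nemirovski and Spokoiny [13] used moment matching for such problems. Cai and Low [2] found the rate $(\log\log n/\log n)^2$ for the average absolute value of bounded means. Our lower bounds for the first two tasks adapt their argument, and the use of better polynomial approximation near an endpoint follows [11, 20]. Logarithmic rates are also known for estimating nonparametric manifolds under Gaussian noise [7], while our unknown object is a linear subspace. The computational difficulty of restoring the signs of a low rank matrix is studied in [9]; the obstruction here is statistical.

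Two ingredients appear to be new. The first is a construction that hides a third dimension in the reflected copies of a plane. The second is a stability estimate for low rank Rician mixtures that loses only a power of $m$. Together they give the rank threshold and the joint dependence on $m$ and $n$.

Section 2 states and proves the rates. Section 3 draws consequences for low rank denoising methods, and Section 4 concludes.

## 2 Minimax rates for low rank patches

We begin with the model and the results. We then prove the lower bounds, the stability estimate, and the upper bounds, in that order.

### 2.1 Patch model and main results

Let $\mathcal P(m,r,A)$ be the set of probability measures on $[0,A\sigma]^m$ that are supported in some linear subspace of dimension at most $r$. We call them priors. The columns $x_1,\dots,x_n$ of the clean matrix $X$ are independent with law $\mu\in\mathcal P(m,r,A)$. We observe $Y=[y_1,\dots,y_n]$, obtained by applying (1) independently to each entry.

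Write $P_\mu$ for the law of one noisy patch, and let

$$f_\mu(y)=\mathbb E_\mu[x\mid y],\qquad G_\mu=\int xx^T d\mu,\qquad \delta_k(\mu)=\sqrt{\lambda_k(G_\mu)},$$

with eigenvalues in non-increasing order. The three minimax risks are

$$
\begin{aligned}
R_{\rm den}&=\inf_{\hat X}\sup_\mu\ \frac1{mn}\,\mathbb E\sum_{j=1}^n\|\hat x_j-f_\mu(y_j)\|^2,\\
R_{\rm sv}&=\inf_{\hat\delta}\sup_\mu\ \frac1m\,\mathbb E\sum_{k=1}^m(\hat\delta_k-\delta_k(\mu))^2,\\
R_{\rm sub}&=\inf_{\hat U:\ \dim\hat U\le r}\ \sup_\mu\ \frac1m\,\mathbb E\int\operatorname{dist}^2(x,\hat U)\,d\mu(x).
\end{aligned}
$$

Each infimum is over all estimators based on $Y$. By orthogonality, the loss in $R_{\rm den}$ is the mean squared error of $\hat X$ minus that of the Bayes denoiser. Put

$$L=\log n,\qquad \Lambda=1+\log\max\{1,L/m\},\qquad \rho=\min\Big\{1,\sqrt{L/m}\Big\}\frac{\Lambda^2}{L^2}.\tag{2}$$

Thus $\rho=m^{-1/2}L^{-3/2}$ for $m\ge L$, and $\rho\asymp(\log L/L)^2$ for fixed $m$.

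**Theorem 2.1.** *Fix $r\ge1$ and $A>0$. There are $c_0,c,C,n_0>0$ such that the following hold for $n\ge n_0$ and $r+1\le m\le n^{c_0}$.*

*(i) $R_{\rm den}\asymp\sigma^2\rho$.*

*(ii) $R_{\rm sv}\asymp\sigma^2\rho$ if $r\ge2$, and $R_{\rm sv}\le C\sigma^2n^{-c}$ if $r=1$.*

*(iii) $R_{\rm sub}\asymp\sigma^2\rho$ if $r\ge3$, and $R_{\rm sub}\le C\sigma^2n^{-c}$ if $r\le2$.*

*All constants depend only on $r$ and $A$. The lower bounds hold for every $m\ge r+1$.*

**Theorem 2.2.** *Fix $r\ge3$, $m\ge r+1$ and $0<10b\le A$. Restrict the supremum to priors in $\mathcal P(m,r,A)$ supported in $[b\sigma,A\sigma]^m$. Then, for large $n$,*

$$\sigma^2e^{-CL/\log L}\le R_{\rm sub}\le\sigma^2e^{-cL/\log L},$$

*where $c,C>0$ depend on $m,r,b,A$.*

In the rest of Section 2 we take $\sigma=1$ and $n$ large. The constants $c,C$ may change from line to line. We use three classical facts [4, 17].

- **(F1)** The uniform distance on $[0,1]$ from $\sqrt\tau$ to the polynomials of degree at most $K$ has order $1/K$. On a fixed compact subinterval of $(0,\infty)$ it is at most $Ce^{-cK}$.
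- **(F2)** If a real polynomial $q$ of degree at most $N$ satisfies $|q|\le1$ on $[-1,1]$, then $|q(z)|\le(2|z|+1)^N$ on $\mathbb C$, and $|q(z)|\le(2|z|)^N$ for real $|z|\ge1$.
- **(F3)** The coefficient of $z^k$ in such a polynomial has modulus at most $N^k/k!$ (V. A. Markov).

### 2.2 The Rician likelihood

Set $s=y^2/2$ and $t=x^2/2$ entrywise, and let $\bar t=A^2/2$. We regard a prior as a measure in either $x$ or $t$. For one pixel, the density of $s$ is

$$p(s|t)=e^{-s-t}B_0(2\sqrt{st})=e^{-s}\sum_{k\ge0}\frac{(-t)^k}{k!}\mathcal L_k(s).\tag{3}$$

Here $B_0$ is the modified Bessel function of order zero, and the Laguerre polynomials $\mathcal L_k$ are orthonormal for $e^{-s}ds$. The identity extends to complex $t$. For patches, $p(s|t)$ denotes the product density, and $p_\mu=\int p(\cdot|t)\,d\mu$.

Two priors are called *$K$-matched* if they give the same integral to $t^\alpha$ for every multi-index with $|\alpha|\le K$.

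**Lemma 2.3.** *Let*

$$a^2=2\min\{\bar t,e^{-2}\}\min\{1,\sqrt{L/m}\},\qquad K=\lceil4L/\Lambda\rceil.\tag{4}$$

*Then $a\le A$ and $a^2/K^2\asymp\rho$. Any two $K$-matched priors on $[0,a]^m$ satisfy*

$$\mathrm{TV}(P_\mu^{\otimes n},P_{\mu'}^{\otimes n})\le1/n.\tag{5}$$

*For fixed $m$, (5) also holds for $\lceil5L/\log L\rceil$-matched priors on $[0,A]^m$.*

*Proof.* The first claims follow from (2), since $L/\Lambda\ge1$. Suppose that all $t_i\le\tau$ under both priors. By (3), Cauchy–Schwarz and $\sum_{|\alpha|=k}1/\alpha!=m^k/k!$,

$$\|p_\mu-p_{\mu'}\|_1^2\le\sum_{|\alpha|>K}\frac{\tau^{2|\alpha|}}{(\alpha!)^2}\le\sum_{k>K}\min\Big\{\Big(\frac{em\tau^2}{k}\Big)^k,\Big(\frac{em\tau}{k}\Big)^{2k}\Big\}.$$

Take $\tau=a^2/2$. If $m\ge L$, then $\Lambda=1$ and the first expression is at most $e^{-k}$. If $m<L$, then $ek/m\ge4e^\Lambda/\Lambda\ge e^{\Lambda/2}$, so the second is at most $e^{-\Lambda k}$. In both cases the sum is at most $e^{-\Lambda K}\le n^{-4}$.

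For fixed $m$ and $\tau=\bar t$, the second expression is at most $k^{-k}$. With $K=\lceil5L/\log L\rceil$ the sum is again at most $n^{-4}$. Subadditivity of total variation over the $n$ patches gives (5). □

**Lemma 2.4.** *There is $\gamma_0=\gamma_0(A)$ such that, for $t\in[0,\bar t]^m$ and $v\in\mathbb C^m$,*

$$\int|p(s|t+v)|\,ds\le e^{\gamma_0\|v\|^2}.$$

*Proof.* It suffices to treat one pixel. We have $\int p(s|t+v)ds=1$ and $p(s|t)\ge e^{-\bar t-s}$. Cauchy–Schwarz and (3) give

$$
\begin{aligned}
\Big(\int|p(s|t+v)|ds\Big)^2&\le1+\int\frac{|p(s|t+v)-p(s|t)|^2}{p(s|t)}ds\\
&\le1+e^{\bar t}\sum_k\frac{|(t+v)^k-t^k|^2}{(k!)^2}\le1+e^{3\bar t}(e^{|v|}-1)^2.
\end{aligned}
$$

The last expression is at most $e^{2\gamma_0|v|^2}$ for a suitable $\gamma_0$. □

### 2.3 Lower bounds

We use the two-point principle. If two priors satisfy (5), and the sum of their losses is at least $w$ for every possible output, then the minimax risk is at least $(1-1/n)w/2$.

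**Proposition 2.5.** *We have $R_{\rm den}\ge c\rho$ for $r\ge1$, and $R_{\rm sv}\ge c\rho$ for $r\ge2$.*

*Proof.* Take $a,K$ from (4). By (F1) and duality, there are probability measures $\xi_0,\xi_1$ on $[0,1]$ whose even moments agree up to order $2K$ and whose means differ by at least $c/K$. After averaging each with the unit mass at $1$, we may assume that both means are at least $1/2$.

For denoising, let $\mu_k$ be the law of $az(1,\dots,1)^T$ with $z\sim\xi_k$. These priors are $K$-matched. The measure $Q=\min(P_{\mu_0}^{\otimes n},P_{\mu_1}^{\otimes n})$ has mass at least $1-1/n$, and the sum of the two risks is at least

$$\frac1{2mn}\sum_j\int\|f_{\mu_0}(y_j)-f_{\mu_1}(y_j)\|^2dQ.$$

Each coordinate of $f_{\mu_k}$ lies in $[0,a]$ and has $P_{\mu_k}$-mean $a\int z\,d\xi_k$. Its $Q$-integral is smaller by at most $a/n$. By Cauchy–Schwarz, the display is at least $\frac12a^2(c/K-1/n)^2\ge c'\rho$.

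For singular values, let $x$ have $m_1=\lfloor m/2\rfloor$ entries equal to $az$ and $m_2=m-m_1$ entries equal to $a$. The resulting priors are $K$-matched, have rank at most two, and satisfy

$$\delta_1^2\delta_2^2=a^4m_1m_2\operatorname{Var}(z).$$

The two variances differ by at least $c/K$. Since $\delta_1,\delta_2\le a\sqrt m$, the mean value theorem shows that the two pairs $(\delta_1,\delta_2)$ are at distance at least $ca\sqrt m/K$. The two-point principle finishes the proof. □

The subspace problem needs a different construction. The likelihood does not see signs, so a reflected point of a plane has the same monomials $t^\alpha$ as a point of the plane itself. We use this to imitate a patch outside the plane by patches inside it.

**Lemma 2.6.** *Let $r\ge3$, $m\ge r+1$, $h>0$ and $0<\eta\le1$. Let $Z$ be $[0,1]^2$ or $[1,2]^2$, and put $z^0=\eta(-1,2)$, $z^1=\eta(2,-1)$. Suppose that*

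$$|q(z^j)|\le\Theta\sup_Z|q|,\qquad j=0,1,\tag{6}$$

*for all real polynomials $q$ of degree at most $2K$ with $q(-z)=q(z)$. Then there are $K$-matched probability measures $\mu_0,\mu_1$ on $[0,10h]^m$, each of rank at most $r$, such that*

$$\lambda_{r+1}(G_{\mu_0}+G_{\mu_1})\ge c\,mh^2\eta^2/\Theta.\tag{7}$$

*If $Z=[1,2]^2$ and $\eta=1$, both are supported in $[h,10h]^m$.*

*Proof.* Define $E:\mathbb R^2\to\mathbb R^{r+1}$ by

$$Ez=(z_1,\ z_2,\ z_1+z_2,\ 2z_1+3z_2,\ z_1+z_2,\dots,z_1+z_2).$$

Then $Ez\ge0$ on $Z$. With entrywise absolute values,

$$|Ez^0|=Ez^0+2\eta e_1,\qquad |Ez^1|=Ez^1+2\eta e_2.$$

Let $\mathcal A$ consist of $E(1,1)$, $E(1,2)$ and the vectors $E(1,1)+e_l$ for $5\le l\le r+1$. Its span $V$ has dimension $r-1$ and contains the range of $E$. The third and fourth coordinates of $Ez$ determine $z$, so $V\cap\operatorname{span}(e_1,e_2)=\{0\}$. Hence $\mathcal A$, $|Ez^0|/\eta$ and $|Ez^1|/\eta$ form a basis of $\mathbb R^{r+1}$ that depends only on $r$.

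By (6) and the Hahn–Banach theorem, there are signed measures $\chi_j=\chi_j^+-\chi_j^-$ on $Z$, of norm at most $\Theta$, with $\int q\,d\chi_j=q(z^j)$ for all $q$ as in (6). Write $[z]$ for the unit mass at $z$. The two positive measures

$$[z^0]+\chi_0^-+\chi_1^+,\qquad [z^1]+\chi_1^-+\chi_0^+\tag{8}$$

give the same integral to every such $q$. In particular they have the same mass.

Push the measures (8) forward by $z\mapsto|Ez|$, and add to each a unit mass at every point of $\mathcal A$. The results are supported in $V+\mathbb Re_1$ and $V+\mathbb Re_2$, respectively. Their common mass is at most $2\Theta+r$.

Normalize them, and map them to $\mathbb R^m$ by $w\mapsto hJw$. Here each coordinate of $Jw$ is a coordinate of $w$, and each coordinate of $w$ is used at least $\lfloor m/(r+1)\rfloor$ times. This defines $\mu_0,\mu_1$.

At $x=hJ|Ez|$, a monomial $t^\alpha$ with $|\alpha|\le K$ is an even polynomial in $z$ of degree at most $2K$. So the two measures are $K$-matched. The atoms at the basis vectors give

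$$G_{\mu_0}+G_{\mu_1}\succeq c\,h^2\eta^2\Theta^{-1}JJ^T,$$

which implies (7). The support claims follow by inspecting the entries. □

**Proposition 2.7.** *For $r\ge3$ we have $R_{\rm sub}\ge c\rho$. The lower bound in Theorem 2.2 also holds.*

*Proof.* For every subspace $\hat U$ of dimension at most $r$,

$$\int\operatorname{dist}^2(x,\hat U)\,d(\mu_0+\mu_1)\ge\lambda_{r+1}(G_{\mu_0}+G_{\mu_1}).$$

By Lemmas 2.3 and 2.6, it remains to choose the parameters in (6).

For the first claim, take $a,K$ from (4), $Z=[0,1]^2$, $h=a/10$ and $\eta=1/(12K)$. Let $q$ be as in (6) with $|q|\le1$ on $Z$, and write $q=\sum_kq_k$ in homogeneous parts. For $z\in Z$, evenness shows that $\theta\mapsto q(\theta z)$ is bounded by $1$ on all of $[-1,1]$. By (F3),

$$|q_k(z)|\le(2K)^k/k!\qquad(z\in Z).$$

Apply (F2) to $w\mapsto q_k(w,1-w)$ on $[0,1]$. It bounds both $|q_k(-1,2)|$ and $|q_k(2,-1)|$ by $(12K)^k/k!$. Therefore

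$$|q(z^j)|\le\sum_k(12K\eta)^k/k!\le e.$$

Thus (6) holds with $\Theta=e$, and (7) gives $R_{\rm sub}\ge ca^2/K^2\ge c'\rho$.

For Theorem 2.2, take $Z=[1,2]^2$, $h=b$, $\eta=1$ and $K=\lceil5L/\log L\rceil$. Applying (F2) in the coordinate of $z^j$ that equals $-1$ gives (6) with $\Theta=10^{2K}$. Hence $R_{\rm sub}\ge c\,10^{-2K}$. □

### 2.4 Stability of low rank priors

Throughout this subsection, $\mu,\mu'\in\mathcal P(m,r,A)$ satisfy

$$\mathrm{TV}(P_\mu,P_{\mu'})\le\varepsilon\le1,$$

and $\nu=\mu-\mu'$ is regarded as a measure in $t$. Both supports lie in a subspace $S\subset\mathbb R^m$ of dimension $d\le r(r+1)$, spanned by entrywise products of basis vectors. We may assume $d\ge1$. Let $S_{\mathbb C}$ be its complexification, and let $\Omega\subset S\cap[0,\bar t]^m$ be a compact set containing both supports.

By Cauchy–Schwarz, every statistic $F$ satisfies

$$\Big|\int F\,(p_\mu-p_{\mu'})\Big|\le2\sqrt\varepsilon\ \sup_{t\in[0,\bar t]^m}\big(\mathbb E_t|F|^2\big)^{1/2}.\tag{9}$$

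**Lemma 2.8.** *Let $M(\zeta)=\int e^{\zeta\cdot t}d\nu(t)$. There is $C=C(A)$ such that*

$$|M(i\omega)|\le2\varepsilon^{1/4}e^{C\|\omega\|^2}\qquad(\omega\in\mathbb R^m).$$

*Proof.* For one pixel and $\operatorname{Re}\theta<1$, we have $\mathbb E_te^{\theta s}=(1-\theta)^{-1}e^{t\theta/(1-\theta)}$. Suppose that all $|\zeta_l|\le1/2$, and set

$$\theta_l=\frac{\zeta_l}{1+\zeta_l},\qquad F(s)=\prod_l(1-\theta_l)e^{\theta_ls_l}.$$

Then $\mathbb E_tF=e^{\zeta\cdot t}$ and

$$\mathbb E_t|F|^2=\prod_l\frac1{1-|\zeta_l|^2}\exp\Big(\frac{2t_l(\operatorname{Re}\zeta_l+|\zeta_l|^2)}{1-|\zeta_l|^2}\Big).$$

Thus (9) gives

$$|M(\zeta)|\le2\sqrt\varepsilon\,\exp\Big(C\sum_l\big(|\zeta_l|^2+|\operatorname{Re}\zeta_l|\big)\Big).\tag{10}$$

To reach larger frequencies, we interpolate as in the Riesz–Thorin theorem. On the strip $0\le\operatorname{Re}z\le2$, define

$$\zeta_l(z)=\begin{cases}i\omega_l,&|\omega_l|\le1/2,\\ i\omega_l(2|\omega_l|)^{z-1},&|\omega_l|>1/2.\end{cases}$$

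The function $M(\zeta(z))$ is analytic and bounded on the strip. On $\operatorname{Re}z=0$, the coordinates of the second kind have modulus $1/2$, so (10) bounds it by $2\sqrt\varepsilon\,e^{3C\|\omega\|^2}$. On $\operatorname{Re}z=2$, they have modulus $2\omega_l^2$, so it is at most $2e^{2\bar t\|\omega\|^2}$. The three lines theorem at $z=1$ proves the claim. □

**Lemma 2.9.** *Let $\gamma=\gamma_0+2$. Suppose that $\varphi$ is entire on $S_{\mathbb C}$ and that*

$$|\varphi(t+v)|\le e^{\gamma\|v\|^2}\qquad(t\in\Omega,\ v\in S_{\mathbb C}).$$

*Then $|\int\varphi\,d\nu|\le Cm^{d/2}\varepsilon^{c}$, where $C$ and $c\in(0,1]$ depend only on $r,A$.*

*Proof.* For $w\in S$, put $D=\operatorname{dist}(w,\Omega)$ and

$$g_w(z)=\varphi(w+z)e^{-3\gamma z\cdot z},\qquad I(w)=\int g_w(t-w)\,d\nu(t).$$

Then $\int\varphi\,d\nu=(3\gamma/\pi)^{d/2}\int_SI(w)\,dw$. Since $|\varphi|\le1$ on $\Omega$,

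$$|I(w)|\le2e^{-3\gamma D^2}.\tag{11}$$

For $u,u'\in S$, the growth assumption at a point of $\Omega$ nearest to $w$ gives

$$|g_w(u+iu')|\le\exp\big(2\gamma D^2-\gamma\|u\|^2+4\gamma\|u'\|^2\big).$$

Shift the contour in the Fourier transform on $S$ to $u'=-\omega/(8\gamma)$. This yields

$$|\hat g_w(\omega)|\le C\exp\big(2\gamma D^2-\|\omega\|^2/(16\gamma)\big).$$

Lemma 2.8 and the trivial bound $|M(i\omega)|\le2$ imply, for a small fixed $\theta\in(0,1]$,

$$|M(i\omega)|\le2\varepsilon^{\theta/4}e^{\|\omega\|^2/(32\gamma)}.$$

Fourier inversion now gives $|I(w)|\le C\varepsilon^{\theta/4}e^{2\gamma D^2}$. Taking the geometric mean with (11), we obtain

$$|I(w)|\le C\varepsilon^{\theta/8}e^{-\gamma D^2/2}.$$

Since $D\ge\|w\|-\bar t\sqrt m$, integration over $S$ completes the proof. □

The intensity $x_i=\sqrt{2t_i}$ is not entire, so Lemma 2.9 does not apply to it. We say that $\psi=(\psi_1,\dots,\psi_m)$ is a *$(\beta,H)$-surrogate*, where $H\ge1$, if each $\psi_i$ is entire on $S_{\mathbb C}$ and real on $S$, and

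$$\sum_i\sup_{t\in\Omega}|\psi_i(t)-\sqrt{2t_i}|^2\le\beta^2,\qquad |\psi_i(t+v)|\le He^{\|v\|^2}\quad(t\in\Omega,\ v\in S_{\mathbb C}).$$

**Lemma 2.10.** *Fix $\kappa\in(0,1]$. For large $n$ there is a surrogate with*

$$\beta^2\le C_\kappa m\rho,\qquad H\le Cm^{1/4}n^\kappa.$$

*If $m$ is fixed and $\Omega\subset[b^2/2,\bar t]^m$, we may take $\beta^2\le Ce^{-c_\kappa L/\log L}$ instead.*

*Proof.* Let $\ell_i$ be the squared norm of the projection of $e_i$ onto $S$. Then $\sum_i\ell_i=d$, so

$$\sum_i\sqrt{\ell_i}\le\sqrt{md},\qquad |v_i|\le\sqrt{\ell_i}\,\|v\|\quad(v\in S_{\mathbb C}).\tag{12}$$

If $\ell_i=0$, take $\psi_i=0$.

*Case $m\ge L$.* Define the even entire function

$$\Psi_T(z)=\frac2\pi\int_0^T\frac{1-\cos\omega z}{\omega^2}\,d\omega.$$

For real $z$, the integral up to infinity equals $|z|$, so $\big|\Psi_T(z)-|z|\big|\le4/(\pi T)$. For complex $z$, the inequality $|1-\cos w|\le\min\{2,|w|^2/2\}e^{|\operatorname{Im}w|}$ gives

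$$|\Psi_T(z)|\le2|z|e^{T|\operatorname{Im}z|}.$$

Put $N=\kappa L/2$, $T_i=N^{3/4}\ell_i^{-1/4}$ and $\psi_i(t)=\Psi_{T_i}(\sqrt{2t_i})$. This is entire because $\Psi_T$ is even. By (12),

$$\beta^2\le C\sum_iT_i^{-2}\le C\sqrt{md}\,N^{-3/2}\le C_\kappa m\rho.$$

If $z^2=2(t_i+v_i)$ with $t_i\ge0$, then

$$(\operatorname{Im}z)^2=|t_i+v_i|-\operatorname{Re}(t_i+v_i)\le2|v_i|.$$

By (12) and Young's inequality,

$$T_i|\operatorname{Im}z|\le\sqrt2\,N^{3/4}\|v\|^{1/2}\le2N+\|v\|^2/2.$$

Also $|z|\le Ce^{\|v\|^2/2}$. Hence $H\le Cn^\kappa$.

*Case $m<L$.* On $\Omega$ we have $t_i\le R_i:=\bar t\sqrt{m\ell_i}$. For an integer $1\le N\le L$, let $q$ be a best approximation of degree $N$ to $\sqrt\tau$ on $[0,1]$. Set $\psi_i(t)=\sqrt{2R_i}\,q(t_i/R_i)$. By (F1) and (12),

$$\beta^2\le CN^{-2}\sum_iR_i\le Cm/N^2.$$

By (F2) and the inequality $\max\{1,\|v\|/\sqrt N\}^N\le e^{\|v\|^2}$,

$$|\psi_i(t+v)|\le Cm^{1/4}\Big(3+\frac{4\|v\|}{\bar t\sqrt m}\Big)^N\le Cm^{1/4}e^{C_1\Lambda N}e^{\|v\|^2},$$

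where $C_1=C_1(A)\ge1$. Take $N=\lfloor\kappa L/(C_1\Lambda)\rfloor$.

*Bright pixels.* Let $\psi_i$ be a best polynomial approximation of degree $N$ to $\sqrt{2t_i}$ on $[b^2/2,\bar t]$. By (F1), $\beta\le Ce^{-cN}$. The preceding use of (F2) gives $H\le C(C\sqrt N)^N$. Take $N$ to be the integer part of a small multiple of $\kappa L/\log L$. □

**Proposition 2.11.** *Suppose that a $(\beta,H)$-surrogate exists, and let $U'$ be a subspace containing the support of $\mu'$. Then each of*

$$\int\|f_\mu-f_{\mu'}\|^2dP_\mu,\qquad\sum_k(\delta_k(\mu)-\delta_k(\mu'))^2,\qquad\int\operatorname{dist}^2(x,U')\,d\mu$$

*is at most $C\beta^2+CH^3m^{d/2+2}\varepsilon^c$.*

*Proof.* Let $\Delta=CH^2m^{d/2}\varepsilon^c$, with the constants of Lemma 2.9.

*Denoising.* Put $g_\mu=\mathbb E_\mu[\psi(t)\mid s]$. Pointwise, $\|f_\mu-g_\mu\|\le\beta$ and $|g_{\mu,i}|\le H$, and the same holds for $\mu'$. Define

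$$N_i(s)=\int\psi_i(t)p(s|t)\,d\nu(t),\qquad\varphi_i(t)=\int\operatorname{sign}(N_i(s))\,p(s|t)\,ds.$$

The function $\varphi_i$ is entire by (3), and its growth is bounded by Lemma 2.4. Applying Lemma 2.9 to $\psi_i\varphi_i/H$ gives

$$\|N_i\|_1=\int\psi_i\varphi_i\,d\nu\le\Delta.$$

Moreover,

$$(g_{\mu,i}-g_{\mu',i})\,p_\mu=N_i-g_{\mu',i}\,(p_\mu-p_{\mu'}).$$

Hence $\int(g_{\mu,i}-g_{\mu',i})^2dP_\mu\le2H(\Delta+2H\varepsilon)$. Summing over $i$ proves the first bound.

*Singular values.* Let $\Gamma_\mu=\int\psi\psi^Td\mu$. By Lemma 2.9, every entry of $\Gamma_\mu-\Gamma_{\mu'}$ has modulus at most $\Delta$. The operators from $L^2(\mu)$ to $\mathbb R^m$ with kernels $x$ and $\psi$ are within $\beta$ in Hilbert–Schmidt norm. Mirsky's inequality therefore gives

$$\sum_k\Big(\delta_k(\mu)-\sqrt{\lambda_k(\Gamma_\mu)}\Big)^2\le\beta^2,$$

and likewise for $\mu'$. By Weyl's inequality,

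$$\sum_k\Big(\sqrt{\lambda_k(\Gamma_\mu)}-\sqrt{\lambda_k(\Gamma_{\mu'})}\Big)^2\le\sum_k|\lambda_k(\Gamma_\mu)-\lambda_k(\Gamma_{\mu'})|\le m^2\Delta.$$

The triangle inequality proves the second bound.

*Subspace.* Let $\Pi$ be the projection onto $(U')^\perp$. Since $\Pi x=0$ under $\mu'$, we have $\operatorname{tr}(\Pi\Gamma_{\mu'})\le\beta^2$. Thus

$$\int\|\Pi x\|^2d\mu\le2\beta^2+2\operatorname{tr}(\Pi\Gamma_\mu)\le4\beta^2+2m^2\Delta.\qquad\square$$

### 2.5 Stability at ranks one and two

At the smallest ranks, finitely many moments are enough. By (3), each $t^\alpha$ has an unbiased estimator that is a product of Laguerre polynomials. Thus (9) gives

$$\Big|\int t^\alpha d(\mu-\mu')\Big|\le C\sqrt\varepsilon\qquad(|\alpha|\le8).\tag{13}$$

**Lemma 2.12.** *Let $\mu_0,\mu_1$ be probability measures on $[0,A]^3$, supported in the planes $w_0^\perp,w_1^\perp$, where $\|w_0\|=\|w_1\|=1$. Then*

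$$\int(w_1\cdot x)^2d\mu_0\le C\max_{|\alpha|\le8}\Big|\int t^\alpha d(\mu_0-\mu_1)\Big|^c,$$

*with $c,C>0$ depending only on $A$.*

*Proof.* We first show that the left side vanishes when the measures are $8$-matched.

Suppose that $w_0$ and $w_1$ do not agree up to entrywise signs. The polynomial

$$q(x)=\prod_{\pm,\pm}(w_{0,1}x_1\pm w_{0,2}x_2\pm w_{0,3}x_3)$$

is even in each variable, so $q^2$ has degree four in $t$. Hence $\int q^2d\mu_1=\int q^2d\mu_0=0$. None of the four planes on which $q$ vanishes equals $w_1^\perp$. Therefore $\mu_1$ is supported on at most four nonnegative rays in $w_1^\perp$, or at the origin.

Each ray becomes a ray in the variable $t$. Take the product of the squared distances from $t$ to the lines through these rays, or take $\|t\|^2$ if there are no rays. This is a nonnegative polynomial of degree at most eight, and its integral is zero under both measures. So $\mu_0$ is supported on the same set, and hence in $w_1^\perp$.

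Suppose instead that $w_0,w_1$ agree up to entrywise signs, and put $u_l=|w_{1,l}|x_l$. On the nonnegative orthant, each plane is described either by $u=0$ or by one $u_k$ being the sum of the other two.

- If one plane is described by $u=0$, matching $\|u\|^2$ shows that $u=0$ under both measures.
- If the two descriptions agree, there is nothing to prove.
- Otherwise $u_k=u_l+u_j$ under $\mu_1$, and $u_l=u_k+u_j$ under $\mu_0$. Then $u_k^2-u_l^2$ is nonnegative under $\mu_1$ and nonpositive under $\mu_0$, with equal integrals. So $u_k=u_l$ and $u_j=0$ under $\mu_0$, which places $\mu_0$ in $w_1^\perp$.

It remains to make this quantitative. By Carathéodory's theorem, we may replace each measure by one with a bounded number of atoms in its support and the same moments in $x$ up to degree $16$. The normals, atoms and weights then range over a compact semialgebraic set.

The Łojasiewicz inequality [1, Corollary 2.6.7] states that continuous semialgebraic functions on such a set with $f^{-1}(0)\subset g^{-1}(0)$ satisfy $|g|\le C|f|^c$. Apply it with $f$ the largest moment difference and $g$ the left side of the claim. □

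**Proposition 2.13.** *Let $r\le2$, and let $\mu,\mu'$ be as in Section 2.4. Let $U'$ be an $r$-dimensional subspace spanned by nonnegative vectors and containing the support of $\mu'$. Then*

$$\int\operatorname{dist}^2(x,U')\,d\mu\le Cm\varepsilon^c.$$

*If $r=1$, then also $\sum_k(\delta_k(\mu)-\delta_k(\mu'))^2\le Cm\sqrt\varepsilon$.*

*Proof.* For $r=2$, choose coordinates $i,j$ that maximize the absolute $2\times2$ minor of a basis of $U'$. By Cramer's rule, $U'$ is defined by equations $x_l=a_lx_i+b_lx_j$ with $|a_l|,|b_l|\le1$. Thus

$$\operatorname{dist}^2(x,U')\le\sum_{l\ne i,j}(x_l-a_lx_i-b_lx_j)^2.$$

Apply Lemma 2.12 and (13) to the marginals on each triple $(i,j,l)$.

For $r=1$, the line $U'$ is defined by equations $x_l=a_lx_i$ with $0\le a_l\le1$. For $x\ge0$ we have $(x_l-a_lx_i)^2\le|x_l^2-a_l^2x_i^2|$. By (13), the square of the right side has $\mu$-integral at most $C\sqrt\varepsilon$. This proves the subspace bound.

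Finally, at rank one $\delta_1(\mu)^2=\int\|x\|^2d\mu$. So (13) gives

$$(\delta_1(\mu)-\delta_1(\mu'))^2\le|\delta_1(\mu)^2-\delta_1(\mu')^2|\le Cm\sqrt\varepsilon.\qquad\square$$

### 2.6 The estimator

By the stability results, it suffices to fit the law of the noisy patches by a low rank prior. We use the minimum distance method of Yatracos [21]. Let $\mathcal Q\subset\mathcal P(m,r,A)$ be the class under consideration, and put $\varepsilon_n=n^{-1/(4r)}$.

> **Algorithm 1: Low rank prior fitting**
>
> **Input:** Noisy patches $y_1,\dots,y_n$ and the class $\mathcal Q$.
>
> (a) Fix a smallest set $\mathcal N\subset\mathcal Q$ whose noisy laws approximate every $P_\mu$, $\mu\in\mathcal Q$, within $4\varepsilon_n$ in total variation.
>
> (b) Let $\mathcal B$ consist of the sets $\{p_{\mu'}>p_{\mu''}\}$ with $\mu',\mu''\in\mathcal N$.
>
> (c) Choose $\hat\mu\in\mathcal N$ minimizing $\max_{B\in\mathcal B}|P_{\hat\mu}(B)-\mathbb P_n(B)|$, where $\mathbb P_n$ is the empirical law of the data.
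>
> (d) For each $j$, repeat (c) without $y_j$ to obtain $\hat\mu_{-j}$.
>
> **Output:** $\hat x_j=f_{\hat\mu_{-j}}(y_j)$, $\hat\delta_k=\delta_k(\hat\mu)$, and an $r$-dimensional subspace $\hat U$ spanned by nonnegative vectors and containing the support of $\hat\mu$.

**Lemma 2.14.** *If $m\le n^{1/(2r)}$ and $\mu\in\mathcal Q$, then with probability at least $1-1/n$,*

$$\mathrm{TV}(P_{\hat\mu},P_\mu)\le n^{-1/(5r)}.$$

*The same holds for each $\hat\mu_{-j}$.*

*Proof.* The noisy laws of two fixed vectors $x,x'\in\mathbb R^m$ are within $\|x-x'\|/2$ in total variation, because they are images of Gaussian laws with means $x,x'$.

Every prior is the image of a measure on the ball of radius $A\sqrt m$ in $\mathbb R^r$ under an $m\times r$ matrix of operator norm at most one. We round three objects:

- the matrix, to a net of radius $\varepsilon_n/(A\sqrt m)$ in operator norm, with at most $e^{Cm\log n}$ elements;
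- the points of the ball, to an $\varepsilon_n$-net with at most $C(\sqrt m/\varepsilon_n)^r\le C\sqrt n$ elements;
- the resulting weights, to an $\varepsilon_n$-net in $\ell_1$, with at most $e^{C\sqrt n\log n}$ elements.

This changes the noisy law by at most $2\varepsilon_n$. Choosing one member of $\mathcal Q$ for each rounded value that occurs shows that $\log|\mathcal N|\le C\sqrt n\log n$.

By Hoeffding's inequality, with probability at least $1-1/n$,

$$D_n:=\max_{B\in\mathcal B}|\mathbb P_n(B)-P_\mu(B)|\le Cn^{-1/4}\sqrt{\log n}.$$

Let $\mu^*\in\mathcal N$ approximate $\mu$ as in step (a). The distance $\mathrm{TV}(P_{\hat\mu},P_{\mu^*})$ is attained on a set in $\mathcal B$, so step (c) bounds it by $2(4\varepsilon_n+D_n)$. Hence $\mathrm{TV}(P_{\hat\mu},P_\mu)\le12\varepsilon_n+2D_n$, which proves the claim. The same argument applies to $n-1$ patches. □

*Proof of Theorems 2.1 and 2.2.* The lower bounds are Propositions 2.5 and 2.7.

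For the upper bounds, use Algorithm 1 and put $\varepsilon=n^{-1/(5r)}$. The exceptional event in Lemma 2.14 contributes at most $C/n$ to each risk. Outside it, apply Proposition 2.11 and Lemma 2.10 with $\mu'=\hat\mu$. For denoising use $\mu'=\hat\mu_{-j}$, which is independent of $y_j$. Each risk is then at most

$$C_\kappa\rho+Cm^{d/2+2}n^{3\kappa-c/(5r)}+C/n.$$

The exponent $c$ does not depend on $\kappa$, and $d\le r(r+1)$. Choose $\kappa$ small, and then choose $c_0\le1/(2r)$ small. Since $\rho\ge m^{-1/2}L^{-2}$, the last two terms are $O(\rho)$ for $m\le n^{c_0}$.

Proposition 2.13 gives the polynomial bounds at ranks one and two. For Theorem 2.2, let $\mathcal Q$ be the class of bright priors and use the last part of Lemma 2.10. □

## 3 Consequences for low rank denoising

**The clean patch matrix.** The weights in [10, 15] are built from estimates of the singular values $\delta_k(X)$. Both $XX^T/n$ and $G_\mu$ have their range in the same $r$-dimensional subspace, so the nuclear norm of their difference satisfies

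$$\mathbb E\|XX^T/n-G_\mu\|_*\le\sqrt r\,A^2\sigma^2m/\sqrt n.\tag{14}$$

Consequently, parts (ii) and (iii) of Theorem 2.1 remain true with $\delta_k(X)/\sqrt n$ in place of $\delta_k(\mu)$, and with the empirical law of the clean columns in the subspace loss. For $r\ge2$, no rule can estimate the singular values behind these weights at a polynomial rate uniformly over the model.

**Rank selection.** The weighting rule in [15] also decides which singular values are zero. This decision meets the same barrier.

**Corollary 3.1.** *Fix $A>0$, and let $m\ge4$ and $n\ge n_0(A)$. There are priors $\mu\in\mathcal P(m,2,A)$ and $\mu'\in\mathcal P(m,3,A)$ with $\delta_3(\mu')^2\ge c\sigma^2m\rho$ such that every test between them based on $n$ noisy patches has error probabilities summing to at least $1-1/n$.*

*Proof.* Take $r=3$ and the parameters in the first part of Proposition 2.7. In Lemma 2.6, replace the pair (8) by $\chi_0^+$ and $[z^0]+\chi_0^-$. The resulting priors are $K$-matched, and the first has rank two. The second has atoms of weight at least $c$ at the images of the three independent vectors $E(1,1)$, $E(1,2)$ and $|Ez^0|$. Thus $\delta_3(\mu')^2\ge cmh^2\eta^2\ge c'\sigma^2m\rho$. Now apply Lemma 2.3. □

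**The gain from more patches.** Take $\sigma=1$ and $m\le n$. The matrix $T=(X_{ij}^2/2)$ has rank at most $r(r+1)/2$. Let $\hat T$ be the best approximation of that rank to $(Y_{ij}^2/2-1)$.

Given $X$, the noise in this matrix has independent centered entries with bounded fourth moments. Its expected operator norm is therefore at most $C\sqrt n$ [12], and $\mathbb E\|\hat T-T\|_F\le C\sqrt n$. For $\hat X_{ij}=(2\max\{\hat T_{ij},0\})^{1/2}$ we get

$$\frac1{mn}\mathbb E\|\hat X-X\|_F^2\le\frac2{mn}\mathbb E\sum_{i,j}|\hat T_{ij}-T_{ij}|\le Cm^{-1/2}.$$

Together with (14) and the singular value decomposition of $\hat X$, this bounds all three risks by $Cm^{-1/2}$. So throughout $\log n\le m\le n$, our lower bounds are within a factor $C(\log n)^{3/2}$ of an error that is already attained with $n=m$.

**Gaussian noise.** If (1) is replaced by additive Gaussian noise, then $YY^T/n-\sigma^2I$ is unbiased for $G_\mu$. For $m\le n^{c_0}$, its spectral decomposition gives singular value and subspace errors that are polynomially small in $n$ at every fixed rank. The thresholds in Theorem 2.1 are therefore caused by taking magnitudes.

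## 4 Conclusion

For bounded patches of fixed rank and size $m\le n^{c_0}$, we have found the exact order of the worst-case error in learning from $n$ Rician patches. One logarithmic rate governs the Bayes denoiser from rank one, the singular values from rank two, and the subspace from rank three. Below the last two thresholds, polynomial rates are attainable.

The results assume a known noise level and independent patches, so they do not cover overlap or data-dependent block matching. They are worst-case statements for large $n$ and do not contradict the performance on test images reported in [15]. Algorithm 1 establishes attainability but is not computationally efficient. The best polynomial exponents at ranks one and two, the dependence on a growing rank, and the exact logarithmic factor for $m>n^{c_0}$ are left open.
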